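\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\inte}{int}

\begin{document}

\begin{frontmatter}
\title{Convergence of SMGO-$\Delta$: A Short Proof by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
SMGO-$\Delta$, due to Sabug, Ruiz and Fagiano, minimizes a Lipschitz black-box cost under Lipschitz black-box constraints. Its convergence theorem asserts that the best feasible value tends to the global minimum. We give a self-contained proof of about one page, based on the observation that the closure of the set of samples is convex. The theorem as printed needs a correction, because its proof tacitly relies on four further conditions. One is a regularity condition on the feasible set. The other three are met by the default settings of the method on a box, with the trust region updated as its authors describe in words. Under these conditions we prove the original conclusion, and we show by counterexamples that it fails if any one of them is dropped.
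\end{abstract}
\end{frontmatter}

\section{Introduction}

When a cost and its constraints can only be measured, a global optimizer must divide its experiments between refining the best known point (exploitation) and visiting new regions (exploration). Convergence is usually obtained by showing that the samples become dense. For SMGO-$\Delta$ \cite{smgod} this is not evident. The method explores only within a finite list of candidates built from its own earlier samples, and only when exploitation has failed.

\subsection*{Previous work}

The passage from density to convergence is classical \cite{torn}; see \cite{previtali} for its use in surrogate-based methods. The unconstrained predecessor of SMGO-$\Delta$ is analyzed in \cite{smgo}, and a meta-learning extension is proposed in \cite{meta}.

The closest work, and the only proof for SMGO-$\Delta$ that we know, is Theorem~1 of \cite{smgod}. It shows that exploitation ends by tracking the volume of an eligible region through three cases. It then obtains density from a sequence of shrinking empty half-balls, a count of the candidates that outrank a given one, and the arguments of Lemma~5 of \cite{smgo}. All our statements about \cite{smgod} refer to its arXiv version. We have not compared the journal version, whose hypotheses may differ.

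Two ideas of \cite{smgod} are kept here: the improvement test excludes a ball around a sample, and an old candidate outranks much younger ones. The latter is the familiar use of aging against starvation in scheduling. We also use the classical fact that a closed set with a point strictly between any two of its points is convex.

\subsection*{Contributions of this work}

\begin{itemize}
\item We prove density by showing that the closure of the samples is convex, and open in the interior of the search set. This replaces the half-ball construction and the appeal to \cite{smgo}.
\item We replace the volume argument by one inequality, and the count of candidates by the pigeonhole principle.
\item We show that Theorem~1 of \cite{smgod} is false when read literally, so that no proof of the printed statement exists. We prove its conclusion after adding Assumptions~\ref{a:reg}--\ref{a:tr}, none of which can be omitted.
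\end{itemize}

Sections~\ref{s:prob} and~\ref{s:alg} recall the problem and the method. The whole proof is in Section~\ref{s:proof}. Section~\ref{s:ex} contains the counterexamples, which the proof does not use, and Section~\ref{s:concl} concludes.

\section{Problem Statement}\label{s:prob}

Let $\X\subset\mathbb{R}^D$ be compact and convex, and let $\|\cdot\|$ be the Euclidean norm. A cost $f:\X\to\mathbb{R}$ is to be minimized over the feasible set
\[
\G=\{x\in\X: g_s(x)\ge 0,\ s=1,\dots,S\}.
\]
The hypotheses stated in \cite{smgod} are the following.

\begin{assumption}\label{a:lip}
The functions $f,g_1,\dots,g_S$ are Lipschitz on $\X$, with unknown constants, and $\G\neq\varnothing$.
\end{assumption}

Write $z^*=\min_{\G}f$. The proof in \cite{smgod} also treats the sample nearest to a minimizer as feasible. We need only the following.

\begin{assumption}\label{a:reg}
Some minimizer of $f$ over $\G$ lies in the closure of $\inte\G$.
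\end{assumption}

This holds whenever $\G$ is the closure of its interior. It allows disconnected feasible sets and active constraints.

Denote the samples by $x_1,x_2,\dots$ and put $z_n=f(x_n)$. Let $x_n^*$ be a feasible sample of least cost among the first $n$, and let $z_n^*$ be its cost. If there is none, put $z_n^*=+\infty$. The point $x_1$ need not be feasible.

\begin{problem}
Show that, for every $\varepsilon>0$, SMGO-$\Delta$ reaches $z_n^*\le z^*+\varepsilon$ at some finite $n$.
\end{problem}

\section{SMGO-$\Delta$: Algorithm}\label{s:alg}

\subsection{Set Membership model}

Let $\gamma_n$ be the maximum of a fixed $\underline\gamma>0$ and the slopes $|z_i-z_j|/\|x_i-x_j\|$ between distinct samples with $i,j\le n$. Define
\[
\underline f_n(x)=\max_{i\le n}\big(z_i-\gamma_n\|x-x_i\|\big),\qquad
\overline f_n(x)=\min_{i\le n}\big(z_i+\gamma_n\|x-x_i\|\big),
\]
and $\tilde f_n=(\underline f_n+\overline f_n)/2$. The functions $\underline g_{s,n}$, $\overline g_{s,n}$, $\tilde g_{s,n}$ are built in the same way from the sampled values of $g_s$.

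\subsection{Generation of candidate points}

Fix an integer $B\ge2$, and let $U$ consist of the $2D$ signed coordinate unit vectors. For $x\in\X$ and $u\in U$, let $q(x,u)$ be the last point of $\X$ on the ray from $x$ in direction $u$. At iteration $n$ the method creates the points
\begin{equation}\label{e:cand}
x_n+\frac{j}{B}\,(y-x_n),\qquad j=1,\dots,B-1,
\end{equation}
where $y$ ranges over the earlier samples and the points $q(x_n,u)$, $u\in U$. An optional finite set $E_0\subset\X$ is created at iteration $0$. The candidate list $E_n$ consists of the points created up to iteration $n$ and not yet sampled. A candidate $x$ first created at iteration $t$ has age $\tau_n(x)=n-t$.

\begin{remark}
In \eqref{e:cand} we follow the wording of \cite{smgod}, which grids the segments between samples; the formula displayed there has $y$ in place of $y-x_n$. The removal of sampled points from the list is implicit in the ranking argument of \cite{smgod}.
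\end{remark}

\begin{assumption}\label{a:start}
For some $n$, the convex hull of $\{x_1,\dots,x_n\}\cup E_n$ meets $\inte\X$.
\end{assumption}

This holds with $n=1$ if $x_1$, or a point of $E_0$, is interior. It also holds for every starting point in a box: no facet contains $\{x_1\}\cup E_1$, so the barycenter of this set is interior. The assumption forces $E_1\ne\varnothing$. The list is then never empty, since a closest pair of distinct samples has a candidate between them.

\subsection{Exploitation with constraints}

If $x_n^*$ exists, the method minimizes $\tilde f_n-\beta(\overline f_n-\underline f_n)$ over the candidates that lie in the trust region $\|x-x_n^*\|_\infty\le\upsilon_n$ and satisfy
\begin{equation}\label{e:pred}
\Delta\,\tilde g_{s,n}(x)+(1-\Delta)\,\underline g_{s,n}(x)\ge0,\qquad s=1,\dots,S.
\end{equation}
The minimizer $x$, if there is one, becomes $x_{n+1}$ provided that
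\begin{equation}\label{e:test}
\underline f_n(x)\le z_n^*-\alpha\gamma_n .
\end{equation}
We then call $x_{n+1}$ an \emph{exploitation point}. The parameters $\alpha>0$, $\beta\ge0$ and $\Delta\in[0,1]$ are arbitrary.

\subsection{Exploration}

In all other cases, $x_{n+1}$ maximizes the merit $h_n(x)+k(\tau_n(x))$ over $E_n$. Here the $h_n$ are any functions with fixed bounds $\underline h\le h_n\le\overline h$. The function $k$ is continuous, strictly increasing and unbounded, with $k(0)=0$.

\begin{assumption}\label{a:age}
There is an integer $m\ge1$ such that $k(\tau+m)-k(\tau)>\overline h-\underline h$ for all integers $\tau\ge0$.
\end{assumption}

The ranking argument of \cite{smgod} needs this inequality, but checks it only at $\tau=0$. It holds for $k(\tau)=\phi\tau$ with any growth rate $\phi>0$. More generally, it holds for every convex $k$, because then $k(\tau+m)-k(\tau)\ge k(m)$.

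\subsection{Exploitation trust region}

According to the text of \cite[Section~3.5]{smgod}, the radius is multiplied by $\kappa\in(0,1)$, down to a floor $\underline\upsilon>0$, when exploitation does not improve the best value. An infeasible sample never improves it. We use only this case of the rule, with a small floor.

\begin{assumption}\label{a:tr}
We have $\sqrt D\,\underline\upsilon<\alpha$, and $\upsilon_{n+1}\le\max\{\underline\upsilon,\kappa\upsilon_n\}$ whenever $x_{n+1}$ is an infeasible exploitation point.
\end{assumption}

The defaults $\alpha=0.005$ and $\underline\upsilon=0.1\cdot2^{-10}$ satisfy the first inequality for $D\le2621$. The displayed update (26) of \cite{smgod} differs from its text, and is discussed in Section~\ref{s:stall}.

To cover arbitrary updates and dimensions as well, say that a run \emph{stalls} if all but finitely many of its samples are infeasible exploitation points. Assumption~\ref{a:tr} serves only to exclude this.

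\section{Algorithm Analysis}\label{s:proof}

We first show that exploitation cannot take over.

\begin{lemma}\label{l:explore}
A run that does not stall explores infinitely often. Under Assumption~\ref{a:tr}, no run stalls.
\end{lemma}

\begin{proof}
Let $x_{n+1}$ be an exploitation point and let $x_i$, $i\le n$, be feasible. By \eqref{e:test},
\[
z_i-\gamma_n\|x_{n+1}-x_i\|\le\underline f_n(x_{n+1})\le z_n^*-\alpha\gamma_n\le z_i-\alpha\gamma_n,
\]
so that
\begin{equation}\label{e:sep}
\|x_{n+1}-x_i\|\ge\alpha .
\end{equation}
Since $\X$ is compact, only finitely many exploitation points are feasible. This gives the first claim. In a stalled run, Assumption~\ref{a:tr} gives $\upsilon_n\le\underline\upsilon$ for large $n$. Then $\|x_{n+1}-x_n^*\|\le\sqrt D\,\underline\upsilon<\alpha$, contrary to \eqref{e:sep}.
\end{proof}

The next lemma removes the merit function from the rest of the argument.

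\begin{lemma}\label{l:fair}
Under Assumption~\ref{a:age}, a run that explores infinitely often samples every candidate.
\end{lemma}

\begin{proof}
Suppose that a candidate created at iteration $t$ is never sampled. By Assumption~\ref{a:age}, its merit always exceeds that of every candidate first created at iteration $t+m$ or later. So each exploration step removes one of the finitely many candidates created before $t+m$. This cannot happen infinitely often.
\end{proof}

What remains is geometry.

\begin{lemma}\label{l:dense}
Under Assumption~\ref{a:start}, if every candidate is sampled, then the samples are dense in $\X$.
\end{lemma}

\begin{proof}
Let $K$ be the closure of the set of samples. If $x$ and $y$ are samples, so is $x+(y-x)/B$, by \eqref{e:cand} with $j=1$ or $j=B-1$. By continuity, $x+(y-x)/B\in K$ for all $x,y\in K$. Hence $K$ is convex: otherwise, being closed, it would contain two distinct points and no point strictly between them.

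Let $p\in K\cap\inte\X$, and choose $r>0$ so that $\X$ contains the closed ball of radius $2r$ about $p$. Let $u\in U$. A sample $x$ within distance $r$ of $p$ has $\|q(x,u)-x\|\ge r$. Since $x+(q(x,u)-x)/B$ is a sample, convexity gives $x+(r/B)u\in K$. Letting $x\to p$, we get $p+(r/B)u\in K$. The convex hull of these $2D$ points is a neighborhood of $p$ contained in $K$.

Thus $K\cap\inte\X$ is both open and closed in the connected set $\inte\X$. It is nonempty by Assumption~\ref{a:start} and the convexity of $K$. So $K$ contains $\inte\X$, whose closure is $\X$.
\end{proof}

The convergence theorem follows.

\begin{theorem}\label{t:main}
Under Assumptions~\ref{a:lip}--\ref{a:tr}, for every $\varepsilon>0$ there is $n_\varepsilon<\infty$ with
\[
z^*_{n_\varepsilon}\le z^*+\varepsilon .
\]
Without Assumption~\ref{a:tr}, the same holds for every run that does not stall.
\end{theorem}

\begin{proof}
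The set $\{x\in\inte\G: f(x)<z^*+\varepsilon\}$ is open and nonempty, by Assumptions~\ref{a:lip} and~\ref{a:reg}. By Lemmas~\ref{l:explore}--\ref{l:dense}, it contains a sample $x_{n_\varepsilon}$.
\end{proof}

\begin{remark}
In a stalled run $z_n^*$ is eventually constant, so the conclusion fails unless an exact minimizer has been sampled. The second part of the theorem is therefore sharp.
\end{remark}

\begin{remark}
Of an exploitation point, the proof uses only \eqref{e:test} and membership in the trust region. As $E_0$ is arbitrary, it also covers the Sobol points added to both routines in \cite[Section~5.2]{smgod}.
\end{remark}

\section{Necessity of the Added Assumptions}\label{s:ex}

In each example below, exactly one of Assumptions~\ref{a:reg}--\ref{a:tr} is dropped, and the conclusion fails. We take $E_0=\varnothing$. Settings that are not mentioned can be chosen in any way that satisfies the other assumptions.

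\subsection{On the feasible set}

Let $\X=[0,1]$, $x_1=1/2$, $f(x)=-x$ and $g_1(x)=\max\{1/2-x,\,-|x-a|\}$, where $a=1/\sqrt2$. Then $\G=[0,1/2]\cup\{a\}$. Every candidate is rational, so $z_n^*=-1/2>-a=z^*$ for all $n$.

\subsection{On the starting point}

Let $\X$ be the triangle with vertices $(0,0)$, $(1,2)$, $(2,1)$, and let $x_1=(0,0)$, $f(x)=-\|x\|$, $g_1\equiv1$. Every coordinate ray from $x_1$ leaves $\X$ at once. No new point is created, and the method never leaves $x_1$, which is the worst point of $\X$.

\subsection{On the age term}

Let $\X=[0,1]$, $B=2$, $x_1=1/2$, $f(x)=-x$ and $g_1\equiv1$. Take $\alpha=2$, so that \eqref{e:sep} rules out exploitation. Let $k(\tau)=\ln(1+\tau)$, and let every $h_n$ be the indicator function of $[0,1/2]$. Both choices are allowed in \cite{smgod}.

Suppose that $x_1,\dots,x_n\in(0,1/2]$, and put $\ell=\lfloor n/2\rfloor+1$. The $\ell$ midpoints between neighboring points of $\{0,x_1,\dots,x_\ell\}$ belong to $E_\ell$. Since $n-\ell<\ell$, one of them is still in $E_n$. Its merit is at least
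\[
1+\ln(1+n-\ell)\ge1+\ln(n/2)>\ln n .
\]
Candidates above $1/2$ have merit at most $\ln n$, and all candidates are positive. Hence $x_{n+1}\in(0,1/2]$. By induction, $z_n^*=-1/2>-1=z^*$ for all $n$.

\subsection{On the trust region}\label{s:stall}

Let $\X=[0,6]$, $x_1=0$, $B=2$, $\Delta=1$, $\alpha=1/2$, $\underline\gamma\le1$ and $\upsilon_n\equiv10$. Take $f(x)=-\min\{x,1\}$ and
\begin{align*}
g_1(x)&=\max\{2(2-x),\ 2-x,\ x-5\},\\
g_2(x)&=\max\{2(x-2),\ x-2,\ -x\}.
\end{align*}
Then $\G=\{0,2\}\cup[5,6]$, and $z^*=-1$ is attained on all of $[5,6]$. Put $p_i=2+(-1/2)^{i-2}$, so that $p_0,p_1,p_2,p_3=6,0,3,3/2$. We claim that $x_n=p_n$ for all $n\ge1$, and that every step is an exploitation. The run then stalls with $z_n^*=0$.

In one dimension, the bounds between two neighboring samples are determined by those two samples. It follows that $\tilde g_{s,n}$ passes monotonically from one sampled value to the other, and equals their average at the midpoint. Beyond the largest sample it is constant.

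Assume the claim up to $n$. As $p_0$ and $p_1$ are the ends of $\X$, the candidates are the unsampled points $(p_i+p_j)/2$ with $0\le i<j\le n$. For $j\ge i+2$, such a point lies strictly between $p_i$ and $p_{i+2}$, and it violates \eqref{e:pred}:
\begin{itemize}
\item if $i=0$, it lies beyond the largest sample $3$, where $\tilde g_{1,n}=-1$;
\item if $i=1$, it lies in $[3/4,3/2]$, where $\tilde g_{2,n}\le-1/4$;
\item if $i\ge2$, the neighboring samples $p_i$ and $p_{i+2}$ violate the same constraint.
\end{itemize}
For $j=i+1$ the point is $p_{i+2}$, so only $p_{n+1}$ remains.

This point satisfies \eqref{e:pred}. For $n=1$ the two estimates are $4$ and $0$, and for $n=2$ they are $3/2$ and $1$. For $n\ge3$, it is the midpoint of the neighboring samples $p_{n-1},p_n\in[3/2,3]$, which lie on opposite sides of $2$ at distances in the ratio $2:1$. On that interval each $g_s$ equals $2|x-2|$ on one side of $2$ and $-|x-2|$ on the other, so both averages are nonnegative. Finally, $\gamma_n\le1$ and $p_{n+1}\ge3/2$ give
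\[
\underline f_n(p_{n+1})\le\max\{-\tfrac32\gamma_n,\,-1\}\le-\alpha\gamma_n,
\]
which is \eqref{e:test}. This proves the claim.

The example also refutes Lemma~1 of \cite{smgod}, which asserts that exploitation always ends: the balls removed in its proof have radii tending to zero. Moreover, the displayed update (26) of \cite{smgod} does keep $\upsilon_n$ constant on this run. It changes the radius only after an exploration, an increase $z_{n+1}>z_n$, or a feasible sample. Dividing all lengths and function values by $100$ gives the default $\alpha=0.005$ and the default initial radius $0.1$. So it is the rule stated in words, rather than formula (26), that ensures convergence.

\section{Conclusions}\label{s:concl}

Under Assumptions~\ref{a:lip}--\ref{a:tr}, SMGO-$\Delta$ explores infinitely often and therefore samples every candidate. The segment candidates then make the closure of the samples convex, and the coordinate candidates make it the whole search set. None of the four added assumptions can be deleted from the theorem. We have not determined whether Assumption~\ref{a:age} can be relaxed for the particular function $h_n$ proposed in \cite{smgod}.

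\end{document}
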